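# Controllability of P-time event graphs with uncontrollable transitions is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** P-time event graphs model cyclic production systems with time windows. The existence of an infinite firing sequence that respects all windows is decidable in polynomial time. We ask whether a controller can enforce such a sequence when some transitions are fired by an environment, at any time permitted by their upstream windows. We prove that this is undecidable, although the controller sees every firing and event graphs have no conflicts. The result holds under loose and strict initial conditions, for nets with three strongly connected components and at most two upstream places per uncontrollable transition. Under strict initial conditions, some controllable nets have no computable controller.

We also locate the boundary, for nets with integer time bounds, at most one initial token per place, and a positive lower bound in every component. With bounds written in unary, the problem is EXPTIME-complete for one component and EXPSPACE-complete for two. It is decidable for any number of components if every place that joins two components and has no deadline feeds a controllable transition.

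**Keywords:** P-time event graphs, controller synthesis, precedence constraints, timed games, undecidability

## 1 Introduction

A part left too long in a furnace or a chemical bath is lost. P-time event graphs (P-TEGs) describe cyclic processes of this kind by attaching a time window to each place of an event graph. A token that overstays its window is *dead*. The net is *consistent* if all its transitions can fire forever without a token death.

Consistency describes what a plant can do if every firing date can be chosen freely. In practice, some operations end when the process decides, and the operator can only react. The question then becomes whether a feedback controller can keep all tokens alive forever. We call this property *controllability*. This paper shows that no algorithm decides it, and identifies classes of nets for which it can be decided.

### 1.1 Literature review

P-time Petri nets were introduced in [1]. Consistency under loose initial conditions was settled by Lee and Park [2] and Munier Kordon [3]. Zorzenon and Raisch [4] treated loose and strict initial conditions through infinite precedence graphs. Their algorithm takes time $O(n^5)$ for $n$ transitions and at most one initial token per place. They present consistency as the prerequisite for further questions on P-TEGs, and point out a connection with vector addition systems with states (VASSes). Both suggestions are taken up here.

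Control under time windows has been studied with max-plus methods [5, 6, 7]. Bounded variations of task durations have been analyzed for cluster tools [8, 9]. An observer for P-TEGs with disturbances, under the earliest firing rule, was recently given in [10]. To our knowledge, the decidability of control with an arbitrary set of uncontrollable transitions has not been determined.

For finitely many events, the corresponding notion is dynamic controllability of temporal networks. It is decidable in polynomial time when each uncontrollable event ends one uncertain duration [11, 12], and is PSPACE-complete with disjunctions [13]. Finite systems mixing min- and max-precedence constraints are NP-complete [14]. Over an infinite horizon, control is decidable for timed automata [15] and for bounded time Petri nets [16].

Unbounded time Petri nets simulate counter machines [17]. That simulation tests for zero by letting two transitions compete for a token, which cannot happen in an event graph. In every successful execution of a P-TEG, the same firings occur and consume the same tokens. Only their dates vary.

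### 1.2 Our contributions

We consider P-TEGs with integer time bounds and at most one initial token per place, in which every strongly connected component contains a place with a positive lower bound. An uncontrollable transition may fire at any time allowed by its upstream windows. The following results hold under both loose and strict initial conditions.

| Class of nets | Controllability | Reference |
|---|---|---|
| one component, unary bounds | EXPTIME-complete | Theorem 3 |
| two components, unary bounds | EXPSPACE-complete | Theorem 3 |
| three components | undecidable | Theorem 1 |
| every buffer feeds a controllable transition | decidable | Theorem 4 |

Here a *buffer* is a place with no upper bound that joins two components. Theorem 2 adds that, under strict initial conditions, a net can be controllable without having a computable controller.

The main result is Theorem 1. Its proof stores an integer in the lag between components and multiplies it by letting one component bounce between two others. The difficulty is that an upstream component cannot sense whether a downstream one is close to it. We let the controller claim that it is. The environment can challenge the claim, and a false claim then causes a token death after an unbounded but finite time.

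Several ideas come from elsewhere. The arithmetic encoding of programs is due to Minsky and Conway [18, 19], computing with bouncing signals is familiar from signal machines [20], and challenged claims are standard in games on counter systems (see, e.g., [21]). What is new is their realization by time windows in a conflict-free net. The upper bounds combine clock regions [22] with known results on counter games.

Section 2 introduces an auxiliary class of periodic constraint systems and studies its computational power. Section 3 applies the results to P-TEGs. Two technical proofs are given in the appendices.

**Notation.** The positive and nonnegative integers are denoted by $\mathbb N$ and $\mathbb N_0$, and $[\![a,b]\!]=[a,b]\cap\mathbb Z$.

## 2 Cluster systems

A cluster system describes groups of integer variables that move along a line. Each group stays together, and it can inspect an earlier group only when the two are close.

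### 2.1 Definitions

**Definition 1** (Cluster system)**.** A cluster system has a parameter $\beta\in\mathbb N$ and finitely many variables. These are partitioned into *clusters* $C_1,\dots,C_q$ and, optionally, a cluster $C_0=\{o\}$. Each $C_j$ contains a *leader* $\ell_j$, with $\ell_0=o$. Some variables of $C_1\setminus\{\ell_1\}$ are *signals*.

A variable $x$ has a given initial value $x(0)\in\mathbb Z$ and takes a value $x(k)\in\mathbb Z$ in each *round* $k\in\mathbb N$. The *offset* of $x\in C_j$ is $x(k)-\ell_j(k)$. Three kinds of constraints are imposed for all $k\in\mathbb N$.

- **Frame.** The leaders satisfy $\ell_0(k)\le\ell_1(k)\le\dots\le\ell_q(k)$, $|\ell_j(k)-\ell_j(k-1)|\le\beta$ and $o(k)=o(k-1)$. All offsets lie in $[\![-\beta,\beta]\!]$. The offset of a signal, called its *bit*, is $0$ or $1$.
- **Views.** These are finitely many constraints $v(k)=\max\{x(k),\ell_j(k)-\beta\}$, where $v\in C_j$, $x\in C_i$, $i<j$, and neither variable is a signal.
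- **Tables.** These are finitely many constraints $(y_1-\ell_j(k),\dots,y_r-\ell_j(k))\in F$, where $j\ge1$ and $F\subseteq[\![-2\beta,2\beta]\!]^r$. Each $y_i$ is either $x(k-1)$ for some $x\in C_j$, or $x(k)$ for some non-signal $x\in C_j$.

The initial values satisfy all constraints that involve a single round.

By the frame, the differences in a table always lie in $[\![-2\beta,2\beta]\!]$. Hence any condition on these differences can be written as a table.

An *input* $\mathbf b$ prescribes the bits of all signals in all rounds $k\ge1$. A *run* for $\mathbf b$ assigns values in all rounds $k\geq1$, has these bits, and satisfies every constraint that does not involve round $0$. The run is *initialized* if it also satisfies those involving round $0$.

**Definition 2** (Solvability)**.** A cluster system is *solvable* if there are initialized runs $x^{\mathbf b}$, one for each input, with the following property. Whenever $\mathbf b$ and $\mathbf b'$ agree before round $k$, their runs agree in round $k$ on all non-signal variables.

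It is *weakly solvable* if there are runs $x^{\mathbf b}$, not necessarily initialized, that in the same situation agree in round $k$:

- on the non-signal variables of $C_0\cup C_1$, and
- if $q\ge2$, on whether $\ell_1(k)<\ell_2(k)$.

Lemma 3 will place controllability of a suitable P-TEG between these two properties.

### 2.2 Collatz programs

A *Collatz program* consists of a modulus $N\in\mathbb N$ and, for each residue $\rho$, a finite, possibly empty set $R_\rho$ of positive rationals. We require $rn\in\mathbb N$ for all $n\in\mathbb N$ and $r\in R_{n\bmod N}$. An *orbit* is a sequence of positive integers with $n_{i+1}/n_i\in R_{n_i\bmod N}$.

The next lemma collects classical constructions [18, 19, 23].

**Lemma 1.**

1. From a deterministic counter program $\mathcal M$, started with zero counters, one can compute a Collatz program with the following properties. If $\mathcal M$ does not halt, there is an infinite orbit starting at $1$. If $\mathcal M$ halts, there is no infinite orbit at all.
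2. Some Collatz program has an infinite orbit starting at $1$, but no computable one.

*Proof.* Consider a possibly nondeterministic program with states $0,\dots,s$ and counters $c_1,\dots,c_d$. Take distinct primes $\pi_1,\dots,\pi_s,p_1,\dots,p_d$ and set $\pi_0=1$. Encode a configuration in state $i$ by $\pi_i\prod_jp_j^{c_j}$, and let $N=\prod_i\pi_i^2\prod_jp_j$.

The residue modulo $N$ determines the state and which counters are zero. Each possible step multiplies the code by a fixed rational, which we put in $R_\rho$. We set $R_\rho=\emptyset$ when $\pi_i\pi_{i'}$ divides $\rho$ for some $i,i'\ge1$, possibly equal. Every other positive integer is a code times a factor coprime to $N$, and this factor never changes. Infinite orbits therefore correspond to infinite executions.

For item 1, encode the following loop, whose top is state $0$.

1. Increment a counter $B$ and clear all other counters.
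2. Copy $B$ to a counter $D$, restoring $B$ by means of a scratch counter.
3. Run $\mathcal M$ from its initial state, decrementing $D$ at each step. Stop if $\mathcal M$ stops, and return to the top when $D=0$.

Every inner loop decreases a counter. So, from any configuration, the program stops or reaches the top. From then on it simulates longer and longer prefixes of the execution of $\mathcal M$, which proves item 1.

For item 2, take Kleene's tree, an infinite decidable prefix-closed set of binary words with no computable infinite branch [24]. Encode a program that repeatedly appends a guessed bit to a stored word, initially empty, and stops if the word leaves the tree. ∎

### 2.3 Three clusters

Fix a Collatz program. Choose $Q\in\mathbb N$ such that
$$\nu(r)=Q\,\frac{r-1}{r+1}$$
is an integer for all its multipliers $r$. Note that $|\nu(r)|<Q$. Let $\beta>\max\{2Q,4N\}$. We use three clusters.

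- $C_0$ contains the *origin* $o$.
- $C_1$ has leader $h$, the *head*. It contains a view of $o$, one signal with bit $b$, and a variable $s$. The offset of $s$ lies in $[\![0,4N-1]\!]$ and encodes a residue $\rho$ and a mode $\mu\in\{\mathsf{up},\mathsf{down},\mathsf{meet},\mathsf{flee}\}$.
- $C_2$ has leader $w$, the *wall*. It contains views of $h$ and $s$, and a variable whose offset $\nu$ is the velocity of the wall.

The frame gives $o\le h\le w$. Initially, $h=w=o+Q$, $\mu=\mathsf{meet}$, $\rho=1$ and $\nu=b=0$. In the rules below, unprimed symbols refer to round $k-1$ and primed ones to round $k$.

The head obeys the following rules.

- **(H1)** If $\mu=\mathsf{up}$, then $h'=h+Q$, $\rho'=\rho+1$, and $\mu'$ is either $\mathsf{up}$ or $\mathsf{meet}$.
- **(H2)** If $\mu=\mathsf{down}$ or $(\mu,b)=(\mathsf{meet},0)$, then $h'=h-Q$ and $\rho'=0$. The new mode is $\mathsf{up}$ if $h'=o$, and $\mathsf{down}$ otherwise.
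- **(H3)** If $\mu=\mathsf{flee}$ or $(\mu,b)=(\mathsf{meet},1)$, then $h'=h+(2b-1)Q$ and $\rho'=1$. The new mode is $\mathsf{meet}$ if $h'=o+Q$, and $\mathsf{flee}$ otherwise.

The wall always satisfies $|\nu'|<Q$ and $|w'-w|\le Q$, and obeys the following rules.

- **(W1)** If $h=w$ and $\mathsf{flee}\in\{\mu,\mu'\}$, then $w'=h'$ and $\nu'=0$.
- **(W2)** In all other cases $w'=w+\nu'$. If $h=w$ and $\mu=\mathsf{meet}$, then $\nu'=\nu(r)$ for some $r\in R_\rho$; otherwise $\nu'=\nu$. Moreover, $h'=w'$ is allowed only if $\mu'=\mathsf{meet}$.

These rules are tables. The view of $o$ determines whether $h'-o$ equals $0$ or $Q$. The views in $C_2$ determine whether $w-h<\beta$, and in that case they equal $h$ and $s$. Finally, $h=w$ implies $w'-h'\le2Q<\beta$, so the wall sees $h'$ and $\mu'$ whenever its rules refer to them.

Entering mode $\mathsf{meet}$ in (H1) is a claim that the wall has been reached. No rule checks this claim directly. The bit $b=1$ challenges it.

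Call a round a *meeting at* $n\in\mathbb N$ if $h=w=o+Qn$, $\mu=\mathsf{meet}$ and $\rho=n\bmod N$.

**Lemma 2.** Consider a meeting at $n$ with $b=0$, and let $r\in R_{n\bmod N}$ be the multiplier selected by (W2). Suppose that mode $\mathsf{meet}$ is not entered while $h<w$. Then $o\le h<w$ in the next $n+rn-1$ rounds, and the round after them is a meeting at $rn$.

*Proof.* Up to the next round in mode $\mathsf{meet}$, the positions after $j$ rounds are
$$h=o+Q|n-j|,\qquad w=o+Qn+j\,\nu(r).$$
For $0<j\le n$, we have $w-h=j(Q+\nu(r))>0$. For $j\ge n$,
$$w-h=\frac{2Q}{r+1}\,(n+rn-j),\qquad \rho=(j-n)\bmod N.$$
The gap first vanishes at $j=n+rn$. There $h=o+Qrn$, and (W2) forces mode $\mathsf{meet}$. ∎

**Example 1.** Let $r=3$, $Q=2$ and $o=0$, so that $\nu(r)=1$. From a meeting at $2$, the head visits $4,2,0,2,\dots,12$ while the wall visits $4,5,\dots,12$. The result is a meeting at $6$.

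**Proposition 1.** The system above has the following properties.

1. If there is an infinite orbit starting at $1$, the system is solvable.
2. If the system is weakly solvable, there is an infinite orbit. If, moreover, the run $x^{\mathbf 0}$ for the all-zero input is initialized, an infinite orbit starting at $1$ can be computed from $x^{\mathbf 0}$.

*Proof.* For item 1, select the multipliers along a fixed infinite orbit starting at $1$. In (H1), enter mode $\mathsf{meet}$ exactly when $h'=w'$. By Lemma 2, all constraints hold as long as no meeting has bit $1$.

If a meeting has bit $1$, head and wall move together by (H3) and (W1). They stay at a distance from $o$ that is a positive multiple of $Q$. Either this continues forever, or they reach a meeting at $1$, where we restart the orbit. Every choice depends only on bits of earlier rounds.

For item 2, we first show that all claims in $x^{\mathbf 0}$ are true:
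$$k\ge2\ \text{ and }\ \mu(k)=\mathsf{meet}\quad\Longrightarrow\quad h(k)=w(k).\tag{1}$$
Suppose instead that $h(k)<w(k)$. Since the mode was entered by (H1) or (H3), we have $h(k)\ge o+Q$. Let $\mathbf b$ be $0$ before round $k$ and $1$ from round $k$ on. By weak solvability, the run $x^{\mathbf b}$ also has
$$\mu(k)=\mathsf{meet},\qquad o+Q\le h(k)<w(k).$$
By (H3), in all later rounds of $x^{\mathbf b}$ the head is in mode $\mathsf{flee}$ and advances by $Q$. As long as $h<w$, rule (W2) applies and forbids $h'=w'$. So $h<w$ holds forever. But the wall advances by at most $Q-1$ per round, a contradiction. This proves (1).

Next, no mode lasts forever in $x^{\mathbf 0}$. In modes $\mathsf{down}$ and $\mathsf{flee}$ the head approaches the origin, and in mode $\mathsf{up}$ it gains on the wall. Mode $\mathsf{meet}$ is therefore reached. After that, the head descends to $o$, where it enters mode $\mathsf{up}$ with $\rho=0$. By (1), the next round in mode $\mathsf{meet}$ is a meeting at some $n_0\in\mathbb N$.

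By (1) and Lemma 2, the subsequent meetings occur at the successive terms of an infinite orbit. If the run is initialized, the same argument applies from round $0$, which is a meeting at $1$. ∎

### 2.4 One and two clusters

**Proposition 2.** Let $L$ be a language in EXPTIME (resp., EXPSPACE). From a word one can compute in polynomial time a system with the single cluster $C_1$ (resp., the two clusters $C_0,C_1$). It is solvable if the word is in $L$, and not weakly solvable otherwise. Its parameter $\beta$, table arities and initial values are bounded by an absolute constant.

*Proof.* Take $\beta=1$ and store Boolean values as offsets in $C_1$. A Boolean gate is a table of bounded arity, and so is the copying of an offset from the previous round. We can thus impose any polynomial-size circuit that computes a new state from the previous state, the previous signal bits, and some freely chosen bits. We can also require an *error* output to be $0$.

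*One cluster.* Keep the leader constant. Let $L$ be decided by an alternating polynomial-space machine all of whose computations halt [25]. The state is a configuration of this machine, and halting configurations are kept unchanged. Signals resolve universal choices and free bits resolve existential ones. Rejection is an error. A further signal resets the state to the initial configuration.

If the word is accepted, the existential strategy solves the system. Suppose that it is rejected and the system is weakly solvable. The state in round $k$ is determined by the bits of earlier rounds. So we can define an input inductively that first resets the state and then follows a rejecting universal strategy. Its run contains an error, a contradiction.

*Two clusters.* We use the backward verification game of [26]. Take a deterministic exponential-space machine for the complement of $L$. Write the content of cell $j$ at time $\theta$ as $a(\theta,j)$, where
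$$a(\theta+1,j)=\delta\big(a(\theta,j-1),a(\theta,j),a(\theta,j+1)\big)$$
and $j$ ranges cyclically over exponentially many cells. We may assume that cell $0$ eventually holds a symbol $\mathsf{acc}$ forever if the machine accepts, and never holds it otherwise.

Let $\theta=\ell_1-o$, initially $0$. The circuit can increment and decrement $\theta$, and a view of $o$ tells it whether $\theta=0$. In a first phase, $\theta$ increases until a signal ends the phase. The state then holds a pair $(j,a)$, initially $(0,\mathsf{acc})$, which stands for the assertion $a(\theta,j)=a$.

While $\theta>0$, the signals supply three symbols for the cells $j-1,j,j+1$. If $\delta$ does not map them to $a$, the system idles. Otherwise, the free bits select one of the three cells with its symbol as the new pair, and $\theta$ is decremented. At $\theta=0$, a true assertion is an error and a false one makes the system idle. A reset signal returns the system to the first phase.

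If the machine does not accept, the first assertion is always false, and the free bits can keep it false. The system is then solvable. If the machine accepts, weak solvability would let us define an input that resets, makes $\theta$ large, and supplies the true symbols. This forces an error. ∎

## 3 Controllability of P-time event graphs

We now define the control problem and connect it with cluster systems.

### 3.1 P-time event graphs

**Definition 3** ([1, 4])**.** A P-TEG has finite sets $\mathcal T$ of transitions and $\mathcal P$ of places. Each place $p$ has one upstream transition, one downstream transition, $m_p$ initial tokens, and a window $[\tau_p^-,\tau_p^+]$.

A token in $p$ is *available* once its age is at least $\tau_p^-$, and *dead* if its age exceeds $\tau_p^+$. A transition is *enabled* if each of its upstream places contains an available token. Firing it removes the oldest token from each upstream place and puts a token of age $0$ in each downstream place.

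Under *strict* initial conditions, initial tokens have age $0$ at time $0$. Under *loose* initial conditions, they are available at once and never die.

Let $X_t(k)$ be the date of the $k$-th firing of $t$. A place $p$ from $t$ to $t'$ requires
$$X_t(k)+\tau_p^-\le X_{t'}(k+m_p)\le X_t(k)+\tau_p^+\qquad(k\in\mathbb N).\tag{2}$$
Under strict initial conditions, a marked place also requires $\tau_p^-\le X_{t'}(1)\le\tau_p^+$.

A *component* is a maximal strongly connected subgraph of the digraph with nodes $\mathcal T$ and arcs $\mathcal P$. A *buffer* is a place with $\tau_p^+=\infty$ that joins two different components.

**Assumption 1.** Every place has $m_p\in\{0,1\}$, $\tau_p^-\in\mathbb N_0$ and $\tau_p^+\in\mathbb N_0\cup\{\infty\}$. Every component contains a place with $\tau_p^->0$.

The second condition rules out infinitely many firings in finite time. All nets below satisfy Assumption 1, including those built for the lower bounds.

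### 3.2 The control problem

Partition $\mathcal T$ into *controllable* and *uncontrollable* transitions. An uncontrollable transition is *urgent* if it is enabled and one of its upstream places $p$ contains a token of age exactly $\tau_p^+$. Initial tokens under loose initial conditions cause no urgency.

The net evolves as a timed game, in the style of [15]. Each turn has two steps.

1. The controller, knowing the whole past, proposes a real delay $d\ge0$ and at most one controllable transition.
2. The environment either accepts or interrupts. If it accepts, $d$ time units pass and the proposed transition, if any, fires. If it interrupts, a delay $d'\le d$ of its choice passes and it fires an enabled uncontrollable transition. In neither case may time advance beyond an instant at which a transition is urgent.

The controller loses if a token dies, or if its transition is not enabled when it is due to fire. It wins if neither happens and every transition fires infinitely often. The net is *controllable* if the controller has a winning strategy.

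If all transitions are controllable and every circuit contains a token, controllability is the consistency property of [4].

P-TEG CONTROLLABILITY (LOOSE or STRICT)
**Instance:** A P-TEG satisfying Assumption 1 and its set of uncontrollable transitions.
**Question:** Is the net controllable under loose (resp., strict) initial conditions?

**Example 2.** Let an uncontrollable transition $c$ have two empty upstream places with window $[2,4]$, fed by $t$ and $t'$. The environment chooses
$$\max\{X_t(k),X_{t'}(k)\}+2\le X_c(k)\le\min\{X_t(k),X_{t'}(k)\}+4.$$
To prevent an early firing of $c$, the controller must delay $t$ or $t'$. To prevent a late one, it must advance $t$ or $t'$. These two disjunctions will replace the conflicts that event graphs lack.

### 3.3 Undecidability

Call a controller *computable* if an algorithm maps each finite play with rational delays to its next proposal, whose delay is rational. The following lemma is proven in Appendix A.

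**Lemma 3.** From a cluster system one can compute a P-TEG satisfying Assumption 1, with one component per cluster. All its lower bounds are positive, and each uncontrollable transition has at most two upstream places. Moreover:

1. If the system is solvable, the net is controllable under both kinds of initial conditions.
2. If the net is controllable under either kind, the system is weakly solvable.
3. Under strict initial conditions, the runs obtained in item 2 are initialized, and $x^{\mathbf 0}$ is computable if the controller is.

If $\beta$, the table arities and the initial values are bounded by a constant, the construction takes polynomial time and all finite time bounds are bounded by a constant.

**Theorem 1.** P-TEG CONTROLLABILITY is undecidable, under loose as well as strict initial conditions. This holds for nets with three components, positive lower bounds, and at most two upstream places per uncontrollable transition.

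*Proof.* Given a counter program $\mathcal M$, apply Lemma 1(1), the construction of Section 2.3, and Lemma 3.

If $\mathcal M$ does not halt, the cluster system is solvable by Proposition 1(1). The net is then controllable under both kinds of initial conditions.

If $\mathcal M$ halts, there is no infinite orbit. By Proposition 1(2), the system is not weakly solvable, so the net is controllable under neither kind. Since halting is undecidable [18], the theorem follows. ∎

**Theorem 2.** There is a P-TEG with three components that is controllable under strict initial conditions but has no computable winning controller.

*Proof.* Apply the same constructions to the program of Lemma 1(2). The net is controllable. By Lemma 3(3) and Proposition 1(2), a computable winning controller would give a computable infinite orbit starting at $1$. ∎

**Remark 1.** Neither dense time nor instantaneous reaction is responsible for these results. The winning controllers in Appendix A fire at integer dates and use only observations that are at least one time unit old. The environments used there fire at integer dates whenever the controller does. Both theorems therefore also hold in discrete time.

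### 3.4 Decidable classes

Let $m$ be the total number of initial tokens and $W$ the largest finite time bound. Call a token *passive* if it is available and can never die. Thus a passive token either is an initial token under loose initial conditions, or has age at least $\tau_p^-$ in a place with $\tau_p^+=\infty$. All other tokens are *active*.

The next lemma is proven in Appendix B.

**Lemma 4.** Until a token dies, each place holds at most $A=(2m+1)(W+1)+1$ active tokens. The control game has the same winner as a game with positions $(\sigma,y)$. Here $\sigma$ ranges over a finite set, and $y$ lists the number of passive tokens in each buffer. This game has the following properties.

1. The finite set and the moves can be computed in time $2^{\mathrm{poly}(|\mathcal P|,W)}$.
2. A turn changes $\sigma$ and adds to $y$ a vector with entries in $[\![-1,A]\!]$. Both effects depend only on $\sigma$ and on the moves of the players.
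3. An entry $y_p$ is consulted only to decide whether the downstream transition of $p$ is enabled, and only through the test $y_p>0$.

The requirement that every transition fire infinitely often becomes a Büchi condition once we add to $\sigma$ a pointer to the next awaited transition.

**Theorem 3.** Let time bounds be written in unary. Under loose or strict initial conditions, P-TEG CONTROLLABILITY is EXPTIME-complete for nets with one component and EXPSPACE-complete for nets with two components.

*Proof.* Hardness follows from Proposition 2 and Lemma 3.

With one component there are no buffers. Lemma 4 gives a finite Büchi game of exponential size, which can be solved in time polynomial in that size.

With two components, all buffers lead in the same direction. Two transitions of one component are joined in both directions by paths with at most $m$ initial tokens. Their numbers of firings therefore differ by at most $m$. Hence the markings of two buffers differ by at most $2m+1$, and the entries of $y$ by at most $2m+1+A$.

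Keep $\min_py_p$ as a counter and store the differences in $\sigma$. After splitting counter updates into unit steps, we obtain a Büchi game on a one-counter automaton with zero tests, of exponential size. The winner of a parity game on such an automaton can be found in space polynomial in its size [27]. ∎

**Theorem 4.** Under loose or strict initial conditions, P-TEG CONTROLLABILITY is decidable for nets in which the downstream transition of every buffer is controllable.

*Proof.* By Lemma 4(3), the vector $y$ has no influence on the options of the environment. Its only role is that the controller loses when its transition lacks an available token in a buffer. This happens exactly when the update would make an entry of $y$ negative.

We thus have a game on a finite graph labeled by integer vectors. The controller must satisfy a Büchi condition while keeping a given initial vector plus the accumulated labels nonnegative. This is a multidimensional energy parity game with fixed initial credit, and the winner of such a game is decidable [28]. ∎

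Theorem 4 allows any number of components and arbitrary uncontrollable synchronizations inside them. The nets of Theorem 1 violate its hypothesis in exactly three places, one for each view.

## 4 Conclusions

The polynomial-time test for consistency of P-TEGs has no counterpart for control with arbitrary uncontrollable transitions. Under Assumption 1, three components make controllability undecidable, while two do not. For plant design, Theorem 4 gives a simple rule: an exact analysis remains possible if withdrawals from buffers are under control.

The connection with VASSes noted in [4] explains this boundary. A buffer that feeds a controllable transition behaves like a VASS counter, since extra tokens can only help the controller. A buffer that feeds an uncontrollable transition can be tested for emptiness, because a missing token is what holds that transition back.

Our lower bounds use uncontrollable transitions that synchronize two places and may fire anywhere in the intersection of their windows. They do not apply when every uncontrollable transition has a single upstream place. Nor do they apply to plants whose synchronizing transitions follow the earliest firing rule, as in [10].

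## Appendix A. Proof of Lemma 3

### A.1 Three types of inequalities

For each variable $x$, add to its cluster a *copy* $x^-$, meant to satisfy $x^-(k)=x(k-1)$. All constraints then concern a single round. A *term* is a variable plus an integer constant. We rewrite the constraints as inequalities between terms, of three types:
$$\text{(I)}\ \ y\le z,\qquad\text{(II)}\ \ z\le\max\{y,y'\},\qquad\text{(III)}\ \ \min\{y,y'\}\le z.$$

The frame consists of inequalities of type (I). Given the frame, a view is equivalent to $x\le v$ together with $v\le\max\{x,\ell_j-\beta\}$.

For a table in $C_j$, consider each forbidden tuple $e\in[\![-2\beta,2\beta]\!]^r\setminus F$ and put $a_i=y_i-e_i$. Add auxiliary variables $u_1,\dots,u_r,v_1,\dots,v_r$ to the cluster. With $u_0=v_0=\ell_j$, impose
$$u_i\le\max\{a_i,u_{i-1}\},\qquad\min\{a_i,v_{i-1}\}\le v_i\qquad(i\in[\![1,r]\!]),\qquad v_r+1\le u_r.$$
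These inequalities imply that $\ell_j,a_1,\dots,a_r$ are not all equal, so they exclude $e$. Conversely, if these integers are not all equal, the running maxima $u_i$ and running minima $v_i$ satisfy the inequalities. We call these values *canonical*. They lie within $4\beta$ of $\ell_j$.

Let $K=8\beta$. In an initialized run extended by canonical values,
$$y\le y'+K\ \text{ and }\ y'\le z+K\ \text{ in type (II)},\qquad|y-y'|\le K\ \text{ in type (III)}.\tag{3}$$
For tables, this holds because all terms lie within $4\beta$ of the leader. For a view, it holds because $y'=\ell_j-\beta\le v$ and $y=x\le v\le\ell_j+\beta$.

In every inequality, $z$ and $y'$ belong to the same cluster, and $y$ belongs to that cluster or an earlier one.

### A.2 The net

Let $M=\beta+1$. Put $\kappa_x=M+2$ if $x$ is a signal or the copy of a signal, and $\kappa_x=0$ otherwise. Each variable $x$, including copies and auxiliary variables, becomes a controllable transition. Its value in round $k$ will be represented by the date
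$$X_x(k)=\lambda k+x(k)+\kappa_x,\tag{4}$$
where the integer $\lambda$ is chosen in A.3.

A place *from the term* $x+\alpha$ with window $[a,a']$ means a place from the transition $x$ with window $[a+\alpha-\kappa_x,\ a'+\alpha-\kappa_x]$. We always have $|\alpha-\kappa_x|\le3\beta+3<K$. So the lower bound is positive whenever $a\ge K$.

**Inequalities.** Each inequality gets a new controllable transition $g$. Types (II) and (III) also get a new uncontrollable transition $c$. Both are assigned to the cluster of $z$. They are connected by the following initially empty places.

| Type | Places into $c$ | Places into $g$ |
|---|---|---|
| (I) | none | from $z$: $[K,K]$; from $y$: $[K,\infty)$ |
| (II) | from $y$: $[K,\infty)$; from $y'$: $[K,2K]$ | from $z$: $[4K,4K]$; from $c$: $[K,3K]$ |
| (III) | from $y$ and from $y'$: $[K,2K]$ | from $z$: $[3K,3K]$; from $c$: $[K,\infty)$ |

**Copies.** The constraints are invariant under a common translation of all variables. We may therefore assume $d_x=-x(0)-\kappa_x\ge1$ for every original variable $x$. Add to its cluster a controllable transition $x^\circ$ and two places:

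- an empty place from $x$ to $x^\circ$ with window $[d_x,d_x]$;
- a place from $x^\circ$ to $x^-$ with one token and window $[\lambda-d_x,\lambda-d_x]$.

They enforce $X_{x^-}(k+1)=X_x(k)+\lambda$. Under strict initial conditions they also enforce $X_{x^-}(1)=\lambda+x(0)+\kappa_x$.

**Signals.** For each signal $f$, add an uncontrollable transition $c_f$ to $C_1$. Add an empty place from $\ell_1$ to $c_f$ with window $[M,M+2]$, and an empty place from $c_f$ to $f$ with window $[1,2]$. The places for the frame already enforce
$$M+2\le X_f(k)-X_{\ell_1}(k)\le M+3.\tag{5}$$

**Connecting places.** For each controllable transition $t$ of cluster $C_j$, including $\ell_j$, add places from $\ell_j$ to $t$ and from $t$ to $\ell_j$. Each has one token and window $[2,\infty)$.

Every uncontrollable transition has a controllable predecessor and a controllable successor in its own cluster. Each cluster is therefore strongly connected. Places between clusters lead from earlier to later ones, so the clusters are exactly the components.

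### A.3 Proof of item 1

Take the runs given by solvability, and extend them by copies and canonical values. Assign dates to variables by (4). Each remaining controllable transition has an upstream place whose window is a single point, and this fixes its date.

There is a constant $K'$, independent of $\lambda$ and of the run, such that all these dates for round $k$ of cluster $C_j$ lie within $K'$ of $\lambda k+\ell_j(k)$. Moreover, $\ell_j(k+1)\ge\ell_j(k)-\beta$, and $\ell_j(k)\ge\ell_1(k)$ for $j\ge1$. We can thus compute, from $\beta$ and the initial values alone, an integer $\lambda>\max_xd_x$ such that:

- **(a)** all dates are at least $2$, and within a cluster the dates of round $k+1$ exceed those of round $k$ by at least $2$;
- **(b)** for $j\ge1$, the dates of round $k+1$ in $C_j$ exceed those of round $k$ in $C_1$.

The controller builds an input as the play proceeds. It sets the bit of $f$ in round $k$ to $0$ if $c_f$ fires for the $k$-th time by the date $X_{\ell_1}(k)+M+1$, and to $1$ otherwise. It fires all controllable transitions at the dates of the corresponding run.

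This is a legitimate strategy, because each date is known when it is needed:

- The dates in $C_0$ do not depend on the input.
- The bits of round $k$ are known one time unit before the earliest possible date of a signal in that round.
- The only other dates of round $k$ that depend on these bits follow a signal by a fixed positive delay.
- By (b), the dates of later rounds in $C_1,\dots,C_q$ come after these bits are known.

In each turn, the controller proposes with zero delay a firing that is due, if there is one. Otherwise it proposes to wait until the next integer time. As all lower bounds are positive, the order of simultaneous firings is irrelevant.

It remains to check the windows. The places for copies and for type (I) are respected by construction, and the connecting places by (a). For the other places, measure the dates of round $k$ from $\lambda k$.

- In type (II), the interval $[\max\{y,y'\}+K,\ y'+2K]$ is nonempty by (3), and urgency makes the environment fire $c$ within it. By (II) and (3), it is contained in $[z+K,z+3K]$. This is what the place from $c$ to $g$ requires.
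- In type (III), the interval $[\max\{y,y'\}+K,\ \min\{y,y'\}+2K]$ is nonempty by (3). By (III), it ends no later than $z+2K$, as required.
- For a signal, the delay from $\ell_1$ to $c_f$ lies in $[M,M+1]$ if the bit is $0$, and in $(M+1,M+2]$ if it is $1$. In both cases $f$ follows $c_f$ after a delay in $[1,2]$.

Thus every planned firing is enabled, no token dies, and every transition fires infinitely often. The upstream places of uncontrollable transitions are initially empty, so the argument covers both kinds of initial conditions.

### A.4 Proof of items 2 and 3

Fix a winning controller. Say that a firing is *eager* if it occurs as soon as the transition is enabled, and *lazy* if it occurs only when the transition becomes urgent. For an input $\mathbf b$, let the environment play as follows.

- Transitions of type (II) fire eagerly.
- Transitions of type (III) fire lazily.
- The $k$-th firing of $c_f$ is eager if the bit of $f$ in round $k$ is $0$, and lazy otherwise.

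The controller wins the resulting play, so all dates exist and satisfy (2). Consider the real values $X_x(k)-\lambda k-\kappa_x$, and again measure dates of round $k$ from $\lambda k$.

Inequalities of type (I) hold by (2). In type (II), the transition $c$ fires at $\max\{y,y'\}+K$, and the places into $g$ force this date to be at least $z+K$. In type (III), it fires at $\min\{y,y'\}+2K$, and this date is at most $z+2K$. So all inequalities hold for the real values.

Rounding down preserves order and commutes with $\min$, $\max$ and the addition of integers. Hence the inequalities also hold for
$$x^{\mathbf b}(k)=\lfloor X_x(k)\rfloor-\lambda k-\kappa_x.$$
The copies have their intended values for $k\ge2$, and also for $k=1$ under strict initial conditions.

Consecutive firings of $\ell_1$ are at least two time units apart. The $k$-th firing of $c_f$ therefore occurs at $X_{\ell_1}(k)+M$ if it is eager, and at $X_{\ell_1}(k)+M+2$ if it is lazy. By (5) and the window $[1,2]$, the difference $X_f(k)-X_{\ell_1}(k)$ is then exactly $M+2$ or exactly $M+3$, respectively. So $x^{\mathbf b}$ is a run for $\mathbf b$, and it is initialized under strict initial conditions.

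Suppose that $\mathbf b$ and $\mathbf b'$ agree before round $k$. The two plays then have the same firings strictly before the date $X_{\ell_1}(k)+M$. By the frame, the non-signal original variables of $C_0\cup C_1$ fire for the $k$-th time no later than $X_{\ell_1}(k)+\beta$. Their values in round $k$ therefore agree.

Furthermore, $\ell_1(k)<\ell_2(k)$ holds exactly when the $k$-th firing of $\ell_2$ does not occur strictly before $\lfloor X_{\ell_1}(k)\rfloor+1$. This is also determined by the common part of the two plays. Hence the system is weakly solvable.

If the controller is computable, its play against the environment for $\mathbf 0$ has rational dates and can be computed turn by turn. So $x^{\mathbf 0}$ is computable.

Finally, suppose that $\beta$, the arities and the initial values are bounded. Then each variable and each constraint contributes a bounded number of places and transitions, and $K$, $M$, $d_x$ and $\lambda$ are bounded. ∎

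## Appendix B. Proof of Lemma 4

Every transition $t$ lies on a closed walk through a place with a positive lower bound. This walk can be formed from that place and two elementary paths, so it carries at most $2m+1$ initial tokens, counted with multiplicity. Summing the lower bounds in (2) gives
$$X_t(k+2m+1)\ge X_t(k)+1$$
whenever these firings occur. An active token that is not dead has age at most $W$. Each place therefore holds at most $A$ active tokens, including a possible initial one.

A place inside a component lies on an elementary circuit, so it holds at most $m$ tokens. A place with a finite upper bound holds at most $m_p$ passive tokens. Thus only buffers can hold more than $m$ passive tokens.

Treat the ages of the active tokens as clocks. As in [22], the *region* of a state records:

- the ordered list of active tokens in each place;
- the integer parts of their ages;
- which fractional parts are zero, and how all fractional parts are ordered.

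Let $\sigma$ consist of the region and the numbers of passive tokens outside buffers. There are $2^{\mathrm{poly}(|\mathcal P|,W)}$ possible values of $\sigma$. Call $(\sigma,y)$ the *class* of the state, and merge all states with a dead token into one losing class.

As time passes, a state runs through a finite sequence of classes, which ends when a token dies or all tokens are passive. The regions in this sequence, and the tokens that become passive along it, are determined by $\sigma$. Whether a transition is enabled or urgent depends only on the class, and so does the class obtained by firing it. A class with an urgent transition is left after any positive delay, because some active token has age exactly $\tau_p^+$.

A proposed delay therefore amounts to the choice of a class in this sequence. The environment can interrupt in any class up to and including the chosen one in which an uncontrollable transition is enabled, or it can accept. In both cases it cannot go beyond the first class with an urgent transition.

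Consequently, for two states in the same class, every proposal at one has a counterpart at the other with the same possible pairs of fired transition and next class. A strategy in the game on classes can thus be played on states. Conversely, a strategy on states can be played on classes by maintaining a matching concrete play. The winning condition depends only on classes and fired transitions, so the two games have the same winner.

The sequences of regions and the effects of firings can be enumerated within the stated time, which gives item 1. In one turn, $y_p$ increases by the number of tokens of $p$ that become passive. It decreases by one if the downstream transition of $p$ fires, because the available tokens of a buffer are exactly its passive ones. This gives item 2. Passive tokens never die and never reach a deadline, so they matter only for enabling. This gives item 3. ∎
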